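# A Note on the Inconsistency of Bayes Factors for Testing Normality versus Dirichlet Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dass and Lee proved that Bayes factors for a point null are consistent under weak conditions, and asked whether this remains so when the null is the normal family. We settle the question under the alternative for the usual Dirichlet location mixture of normals. Here the base measure is normal, the squared bandwidth has an independent inverse gamma prior, and the null mean and variance receive the same two priors. At a non-normal density, the Bayes factor tends to zero almost surely if and only if the mean is finite. At a bounded non-normal density, it does so exponentially fast if and only if the variance is finite. For tail index $p\in(1,2)$ it equals $\exp(-n^{\gamma(p)+o(1)})$, with an explicit exponent that changes form at $p=\sqrt5-1$. For Cauchy data centered at the prior mean, consistency fails even in probability, and any decrease in the shape parameter of the null variance prior sends the evidence *for* normality to infinity. Scaling the location priors by the bandwidth restores exponential consistency at every non-normal density.

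MSC: 62G20; 62C10; 62G10

Key words: Bayes Factor, Consistency, Composite Null, Dirichlet Normal Mixture, Heavy Tails.

## 1 Introduction

A Bayesian test of fit compares the marginal likelihood of a null model with that of a non-parametric alternative. For a point null, Dass and Lee (2004) showed that the Bayes factor is consistent under the null, and at every alternative density in the Kullback-Leibler support of the prior. Their first example is the Dirichlet normal mixture. They close by asking whether consistency extends to the null hypothesis of normality.

Later work has concentrated on the case where the composite null is true. Ghosal, Lember and van der Vaart (2008) and McVinish, Rousseau and Mengersen (2009) give sufficient conditions. Hairault, Robert and Rousseau (2022) and Ascolani (2026) bound the marginal likelihood of a Dirichlet mixture at a finite mixture. Consistency under the alternative is usually expected; see, for instance, Tokdar and Martin (2021), who use a location-scale invariant prior different from ours.

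The available proofs under the alternative compare expected log likelihoods, as in Walker, Damien and Lenk (2004), Chatterjee, Maitra and Bhattacharya (2020) and, for general mixture supermartingales, Flynn, Larsson and Ramdas (2027). For normal location mixtures, the standard conditions for Kullback-Leibler support include more than two moments (Ghosal and van der Vaart (2017), Example 7.4; see also Bariletto and Walker (2026)). With a normal base measure and a sampling density of infinite variance, both models are at infinite divergence from the truth, and the comparison decides nothing. Yet heavy tails are among the first things that a test of normality should detect.

We find the exact set of alternatives at which this Bayes factor is consistent. It consists of the non-normal densities with a finite mean, with no further regularity condition. Thus consistency extends well beyond the Kullback-Leibler support, but fails at the Cauchy density. We also find the exponent of the rate for tail indices between one and two. Our lower bounds on the Bayes factor hold for every prior on the mixing distribution that is independent of the bandwidth and has the same normal mean measure.

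The closest precedent that we know for the failure is parametric. Mulder, Berger, Peña and Bayarri (2017, Lemma 4) study a normal linear model with independent priors on the coefficients and the variance. With the sample size fixed and the estimated effect tending to infinity, their Bayes factor tends to one, or favors the null if the null variance prior has the heavier tail. Such conflicts between prior and data go back to Dawid (1973) and O'Hagan (1979). In our problem the conflict is generated by an iid sample, and it competes with the growing sample size. That competition produces the moment threshold and the rates. Heavy tails also cause inconsistency for the tail index in mixture models (Li, Lin and Dunson (2019)), which is a different question.

Section 2 describes the test and states the main theorems. Section 3 treats Student and Cauchy samples and a modified prior. All proofs are in Section 4, and Section 5 indicates what remains open.

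## 2 Consistency and Inconsistency of the Bayes Factor

Let $X_1,X_2,\ldots$ be iid with Lebesgue density $f$ on the real line, and let $P_f^\infty$ be their joint law. The abbreviation a.s. refers to $P_f^\infty$. We test

$$H_0: f \text{ is normal}\quad\text{versus}\quad H_1: f\text{ is not normal}. \tag{1}$$

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and fix $a,b,\alpha>0$. Choose the origin and unit of measurement so that the base measure is $N(0,1)$. Under both hypotheses, $\sigma^{-2}$ has the gamma prior with shape $a$ and rate $b$. Independently of $\sigma$, we take

$$
\begin{aligned}
H_0:&\quad g=\phi_\sigma(\cdot-\mu), &&\mu\sim N(0,1),\\
H_1:&\quad g=\phi_\sigma*P, &&P\sim DP(\alpha N(0,1)).
\end{aligned}\tag{2}
$$

Write $m_j$ for the prior expectation of $\prod_{i\le n}g(x_i)$ under $H_j$. The Bayes factor is $B_n=m_0/m_1$, so large values favor normality. We use the notion of consistency of Dass and Lee (2004), one density at a time.

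**Definition 1** *At a non-normal $f$, the Bayes factor is consistent if $B_n\to0$ a.s. It is exponentially consistent if $\limsup n^{-1}\log B_n<0$ a.s.*

**Theorem 1** *Let $f$ be non-normal and let the priors be as in (2).*

*(i) If $\int|x|f(x)\,dx<\infty$, then $B_n\to0$ a.s.*

*(ii) If $\int|x|f(x)\,dx=\infty$, then a.s. there is a subsequence along which $B_n\to1$.*

To see that part (i) goes beyond Kullback-Leibler support, note that $\int e^{y^2/4}P(dy)$ has finite prior mean. Hence almost every $g$, under either prior, satisfies $\int e^{\epsilon x^2}g<\infty$ for some $\epsilon>0$. With $K(f,g)=\int f\log(f/g)$, the entropy inequality gives

$$\epsilon\int x^2f\le K(f,g)+\log\int e^{\epsilon x^2}g .$$

So $K(f,g)=\infty$ whenever $f$ has infinite variance. The next theorem shows that what is lost at this point is the exponential rate.

**Theorem 2** *Let $f$ be non-normal and let the priors be as in (2). If $f$ has finite variance, the Bayes factor is exponentially consistent. If $\int x^2f=\infty$ and $\int f\log^+f<\infty$, then*

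$$\limsup_{n\to\infty}n^{-1}\log B_n=0\quad a.s.$$

Say that $f$ has *tail index* $p$ if $\log P_f(|X_1|>x)/\log x\to-p$ as $x\to\infty$.

**Theorem 3** *Let $f$ have tail index $p$ and let the priors be as in (2).*

*(i) If $0<p<1$, then $B_n\to1$ a.s.*

*(ii) If $1<p<2$, then $-\log B_n=n^{\gamma(p)+o(1)}$ a.s., where*

$$\gamma(p)=\min\left\{\frac{2(p-1)}{2-p},\ \frac{4(p-1)}{p^2}\right\}. \tag{3}$$

The first term in (3) is the smaller one for $p<\sqrt5-1$, and the second for $p>\sqrt5-1$.

Informally, the largest observations inflate the bandwidth to $s$, where $s^2\approx n^{2/p-1}$. Placing a light atom of $P$ at distance $y$ costs about $y^2$ in log prior probability. The atom captures the observations beyond roughly $\max(y,s^2/y)$, and gains about $y|x_i|/s^2$ in log likelihood from each. Balancing gain and cost gives (3), whose two branches come from the two terms of the maximum.

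**Remark 1** Replace the Dirichlet process in (2) by any prior under which $P$ is independent of $\sigma$ and has mean measure $N(0,1)$. The proofs of Theorems 1(ii) and 3(i), of the bound $-\log B_n\le n^{\gamma(p)+o(1)}$, and of Theorem 4 below apply unchanged. Thus a hyperprior on $\alpha$, a Pitman-Yor process or a mixture of finite mixtures cannot improve the threshold or the exponent.

## 3 Examples

### 3.1 Student Densities

The $t$ density with $p$ degrees of freedom is bounded and has tail index $p$. This one family shows every type of behavior.

| Degrees of freedom | Behavior of $B_n$ under (2) |
|---|---|
| $p>2$ | exponentially consistent |
| $p=2$ | consistent, but not exponentially consistent |
| $1<p<2$ | $\exp(-n^{\gamma(p)+o(1)})$ a.s. |
| $p=1$ | converges in law to a positive finite limit (Theorem 4) |
| $0<p<1$ | tends to 1 a.s. |

For instance, $\gamma(1.5)=8/9$ and $\gamma(1.1)=2/9$.

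### 3.2 Cauchy Data as Evidence for Normality

Under $H_0$, $\sigma$ is the standard deviation of the whole population, whereas under $H_1$ it is that of a single component. It is therefore reasonable to make $\sigma$ stochastically larger under $H_0$. Let $B_n'$ be the Bayes factor obtained when the null prior uses a shape $a_0\in(0,a)$ in place of $a$, everything else being unchanged.

**Theorem 4** *Let $f$ be a Cauchy density with center $0$ and any scale $\lambda>0$.*

*(i) $B_n$ converges in distribution to a random variable with values in $(0,\infty)$, given in (15).*

*(ii) $\log B_n=o(\log n)$ a.s.*

*(iii) $B_n'\ge n^{a-a_0-o(1)}$ a.s. In particular, $B_n'\to\infty$ a.s.*

In case (iii), the posterior probability that a Cauchy sample is normal tends to one.

### 3.3 A Base Measure Scaled by the Bandwidth

Keep the gamma prior on $\sigma^{-2}$, fix $\tau>0$, and replace the location priors in (2) by the conjugate choices

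$$\mu\mid\sigma\sim N(0,\tau^2\sigma^2),\qquad P\mid\sigma\sim DP(\alpha N(0,\tau^2\sigma^2)). \tag{4}$$

**Theorem 5** *Under (4), the Bayes factor is exponentially consistent at every non-normal density.*

No moment condition is needed here. The choice between (2) and (4), often made for computational convenience, thus decides whether the test detects very heavy tails.

## 4 Proof of Theorems

Set $P=\delta_\mu$ under $H_0$. Under either hypothesis in (2), let $Y_1,Y_2,\ldots$ be iid from $P$ given $P$, so that each $Y_i$ is marginally $N(0,1)$. Let $E_j$ denote prior expectation under $H_j$, with the data held fixed. The letter $C$ denotes constants that do not depend on $n$ and may change from line to line.

Put $\nu=a+n/2$. Integrating out $\sigma$ gives

$$m_j=\kappa_nE_j\Big(2b+\sum_{i\le n}(x_i-Y_i)^2\Big)^{-\nu},\qquad \kappa_n=\frac{(2b)^a\,\Gamma(\nu)}{\pi^{n/2}\,\Gamma(a)}. \tag{5}$$

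We center the data at $c$, which will be either $0$ or the sample mean $\bar x$. Define

$$z_i=x_i-c,\quad T_r=\sum|z_i|^r,\quad S=2b+T_2,\quad s^2=\frac S{2\nu},\quad u_i=\frac{z_i}{s^2},\quad U=\frac n{s^2},$$

and

$$\Delta=\sum_{i\le n}\Big\{u_i(Y_i-c)-\frac{(Y_i-c)^2}{2s^2}\Big\},\qquad R=\Big(1-\frac\Delta\nu\Big)^{-\nu},\qquad I_j=E_jR .$$

Since $2b+\sum(x_i-Y_i)^2=S(1-\Delta/\nu)$, we have $m_j=\kappa_nS^{-\nu}I_j$ and $B_n=I_0/I_1$. Moreover,

$$e^\Delta\le R\le(S/2b)^\nu,\qquad R\le\max(1,e^{2\Delta})\ \text{ if }\Delta\le\nu/2. \tag{6}$$

For both choices of $c$ we have $c\sum u_i=0$, and hence $\Delta\le\sum u_iY_i$. If $n$ and $S$ tend to infinity, then $\sum u_i^2\sim U$. Finally, Jensen's inequality gives

$$I_j\ge e^{-U/2}\quad\text{when }c=0. \tag{7}$$

The proof of Theorem 1 rests on five lemmas. The first two concern deterministic sequences of samples whose sizes tend to infinity.

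**Lemma 1** *Fix $r\in[1,2)$. Suppose that $c$ is bounded, $S\to\infty$, and*

$$\frac{(S/T_r)^{2/(2-r)}}{n\log S}\to\infty. \tag{8}$$

*Then, for $j=0,1$ and all large $n$,*

$$\log E_jR^2\le C\Big\{1+\Big(\sum u_i\Big)^2+\Big(\sum|u_i|^r\Big)^{2/(2-r)}\Big\}, \tag{9}$$

$$\log E_jR^2\le C\big\{\log n+(T_r/s^2)^{2/r}\big\}. \tag{10}$$

**Proof.** Let $Y^*=\max_{i\le n}|Y_i-c|$. We have $2s^2\Delta=\sum\{z_i^2-(x_i-Y_i)^2\}$. The $i$th term is at most $\min(z_i^2,2|z_i|Y^*)\le|z_i|^r(2Y^*)^{2-r}$, so

$$2s^2\Delta\le T_r(2Y^*)^{2-r}. \tag{11}$$

Thus $\Delta>\nu/2$ forces $Y^*>w:=\frac12\{S/(2T_r)\}^{1/(2-r)}$. By (6) and (8),

$$E_j[R^2;\Delta>\nu/2]\le(S/2b)^{2\nu}\cdot2n\,e^{-(w-|c|)^2/2}\to0 .$$

Hence $E_jR^2\le2+E_je^{4\Delta}$ for large $n$, and it remains to bound $E_je^{4\Delta}$.

By (11) and Young's inequality, $4\Delta\le C(T_r/s^2)^{2/r}+(Y^*)^2/8$. Also $E_je^{(Y^*)^2/8}\le nE_je^{(Y_1-c)^2/8}\le Cn$. This proves (10).

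For (9), define $\bar y=\int y\,dP$ and $\rho\ge1$ by $\rho^2=1+\log\int e^{y^2/4}dP$. Then $E_je^{\rho^2}=e\sqrt2$. Jensen's inequality gives $|\bar y|\le2\rho$ and

$$\log\int e^{\epsilon y^2/4}dP\le\epsilon\rho^2,\qquad0<\epsilon\le1. \tag{12}$$

If $\rho|v|\le1$, then Taylor's theorem and (12) with $\epsilon=\rho^{-2}$ give

$$\log\int e^{vy}dP\le v\bar y+\frac{v^2}2\int y^2e^{|y|/\rho}dP\le v\bar y+C\rho^2v^2 .$$

If $\rho|v|>1$, use $vy\le\epsilon y^2/4+v^2/\epsilon$ with $\epsilon=\min(1,|v|/\rho)$. Then (12) gives

$$\log\int e^{vy}dP\le2\rho|v|+v^2\le v\bar y+4\rho|v|+v^2 .$$

In both cases $\log\int e^{vy}dP\le v\bar y+C(\rho|v|)^r+v^2$. Take $v=4u_i$, sum over $i$, and apply Young's inequality:

$$
\begin{aligned}
\log E_j(e^{4\Delta}\mid P)&\le C\Big(\rho\Big|\sum u_i\Big|+\rho^r\sum|u_i|^r+\sum u_i^2\Big)\\
&\le\rho^2+C\Big\{\Big(\sum u_i\Big)^2+\Big(\sum|u_i|^r\Big)^{2/(2-r)}+\sum u_i^2\Big\}.
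\end{aligned}
$$

Now $\sum u_i^2\le(\sum|u_i|^r)^{2/r}\le1+(\sum|u_i|^r)^{2/(2-r)}$. Exponentiating and averaging over $P$ proves (9). □

**Lemma 2** *If $n\sum|x_i|\big/\sum x_i^2\to0$, then $B_n\to1$.*

**Proof.** Take $c=0$ and put $d=S/T_1$, so that $d/n\to\infty$. Since $T_2/T_1\le\sqrt{T_2}$, we have $S\to\infty$. Since $T_1^2\le nS$, we have $S\le nd^2$. Therefore $n\log S=O(d\log d)=o(d^2)$, which is (8) with $r=1$.

Next, $\sum|u_i|=2\nu/d\to0$ and $U\sim\sum u_i^2\to0$. Thus $E_j|\Delta|\le\sum|u_i|+U/2\to0$, and $R\to1$ in prior probability. By (9), $E_jR^2$ is bounded. Hence $I_0\to1$ and $I_1\to1$. □

The next fact is classical; see Kesten (1970) and Erickson (1973). We include a short proof.

**Lemma 3** *If $D_1,D_2,\ldots$ are iid and positive with infinite mean, then, with probability one,*

$$\limsup_{n\to\infty}\frac{D_n}{D_1+\cdots+D_{n-1}}=\infty .$$

**Proof.** Let $h(t)=E\min(D_1,t)$. Both $h(t)$ and $t/h(t)$ are continuous, nondecreasing and unbounded, and $t/h(t)\to1$ as $t\to0$. The variable $\min(D_1,t)/h(t)$ has mean one, tends to zero as $t\to\infty$, and is at most $D_1/h(D_1)$. By dominated convergence, $D_1/h(D_1)$ must have infinite mean.

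Choose $t_n>0$ with $t_n=2nh(t_n)$, and fix $k\ge1$. The event $A_n=\{D_n>kt_n\}$ contains $\{D_n/h(D_n)>2kn\}$. So $\sum\Pr(A_n)=\infty$, and $A_n$ occurs infinitely often with probability one. The event $F_n=\{D_1+\cdots+D_{n-1}<t_n\}$ has probability at least $1-nh(t_n)/t_n=1/2$, and is independent of $(A_n,A_{n+1},\ldots)$.

Decomposing according to the last $n\in[l,l']$ for which $A_n$ occurs, we get

$$\Pr\Big(\bigcup_{n=l}^{l'}(A_n\cap F_n)\Big)\ge\frac12\Pr\Big(\bigcup_{n=l}^{l'}A_n\Big).$$

So the upper limit is at least $k$ with probability at least $1/2$. By the Hewitt-Savage law, that probability is one. □

The following lower bound on the evidence against normality is where the Dirichlet process enters.

**Lemma 4** *Let $c=\bar x$, suppose $|c|\le c_0$, and put $W(v)=\sum|u_i|\,1\{|u_i|\ge v\}$. There are constants $C$ and $L_0$, depending only on $\alpha$ and $c_0$, such that*

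$$-\log B_n\ge\frac y{16}W(v)-C\big(y^2+L+e^{-L}y^2U\big)$$

*whenever $y\ge1$, $L\ge L_0$ and $v\ge\max(2y/s^2,\,8L/y)$.*

**Proof.** Under $H_0$ we have $\Delta=-U(\mu-c)^2/2\le0$, so $I_0\le1$. Let $Q$ be the law of $Y_1-c$ given $P$. By (6),

$$B_n^{-1}\ge E_1\prod_{i\le n}\int\exp\Big(u_iw-\frac{w^2}{2s^2}\Big)Q(dw). \tag{13}$$

Changing the sign of all the data leaves $B_n$ unchanged. So we may assume that $J=\{i:u_i\ge v\}$ satisfies $\sum_{J}u_i\ge W(v)/2$.

By Sethuraman (1994), we may write

$$Q=V_1\delta_{\theta_1}+(1-V_1)\{V_2\delta_{\theta_2}+(1-V_2)Q'\}.$$

Here $V_1,V_2\sim Beta(1,\alpha)$, $\theta_1,\theta_2\sim N(-c,1)$, $Q'$ is distributed as $Q$, and all five are independent. Put $t=e^{-L}$, with $L_0\ge\log4$, and let $A$ be the event

$$2t\le1-V_1\le4t,\quad V_2\ge\tfrac12,\quad|\theta_1|\le\sqrt t,\quad y\le\theta_2\le2y,\quad\int w^2dQ'\le2(1+c_0^2).$$

The five conditions have probabilities at least $(4^\alpha-2^\alpha)t^\alpha$, $2^{-\alpha}$, $\sqrt t/C$, $e^{-Cy^2}$ and $1/2$. So $A$ has probability at least $e^{-C(y^2+L)}$.

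On $A$ we have $Q[y,2y]\ge t$ and $\int w^2dQ\le Cty^2$. Consequently $|\int w\,dQ|\le y/4$, provided $L_0$ is large enough.

For $i\in J$ and $w\in[y,2y]$, we have $w/(2s^2)\le u_i/2$. On $A$, the logarithm of the $i$th factor in (13) is therefore at least

$$u_iy/2-L\ge3u_iy/8 .$$

For $i\notin J$, apply Jensen's inequality. Since $\sum_{i\notin J}u_i=-\sum_Ju_i$, the logarithms of these factors sum to at least

$$-\frac y4\sum_Ju_i-Cty^2U .$$

Thus the logarithm of the product in (13) is at least $yW(v)/16-Cty^2U$ on $A$, and the lemma follows. □

The case of finite variance needs only a variant of the argument for Theorem 3 of Dass and Lee (2004).

**Lemma 5** *Let $f$ be non-normal with finite variance. Under (2) or (4), the Bayes factor is exponentially consistent.*

**Proof.** Let $\psi$ be the normal density with the mean and variance of $f$. Bounding $m_0$ by the maximized normal likelihood gives $m_0\le e^{o(n)}\prod\psi(X_i)$ a.s.

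For small $\sigma$, the density $g_\sigma=(\phi_\sigma*f+\psi)/2$ is a normal location mixture with bandwidth $\sigma$. We have $g_\sigma/\psi\ge1/2$, and $\phi_\sigma*f\to f$ almost everywhere as $\sigma\to0$. Fatou's lemma and the concavity of the logarithm give

$$\liminf_{\sigma\to0}\int f\log\frac{g_\sigma}\psi\ge\int f\log\frac{f+\psi}{2\psi}\ge\frac12K(f,\psi)>0 .$$

So, for some $\delta>0$, the set $O=\{(P,\sigma):\int f\log(\phi_\sigma*P/\psi)>\delta\}$ is nonempty.

If $P_k\to P$ weakly and $\sigma_k\to\sigma>0$, the mixture densities converge pointwise. By tightness, their logarithms are bounded below by $-C(1+x^2)$. Fatou's lemma now shows that $O$ is open. Both priors on $(P,\sigma)$ have full support, so $O$ has positive prior probability.

For each $g$ arising from $O$, the strong law gives $e^{-n\delta}\prod(g/\psi)(X_i)\to\infty$ a.s. By Fubini's theorem and Fatou's lemma, $e^{-n\delta}m_1/\prod\psi(X_i)\to\infty$ a.s. □

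**Proof of Theorem 1.** For (ii), apply Lemma 3 to $D_i=|X_i|$. With $c=0$, there is a.s. a subsequence on which $|X_n|\sim T_1$, and hence $T_2\sim T_1^2$. On it, $nT_1/T_2\sim n/T_1\to0$ by the strong law. Lemma 2 completes the proof of (ii).

For (i), Lemma 5 lets us assume that the variance is infinite. Take $c=\bar x$. Almost surely, $c$ is bounded and $s^2\to\infty$, and so

$$\int_0^\infty W(v)\,dv=\sum u_i^2\sim U .$$

For fixed $v_0,d>0$,

$$\frac1U\int_0^{v_0}W(v)\,dv=\frac1n\sum|z_i|\min\Big(\frac{|z_i|}{s^2},v_0\Big)\le\frac{d^2}{s^2}+\frac{v_0}n\sum|z_i|1\{|z_i|>d\}.$$

Let $n\to\infty$ and then $d\to\infty$. Because the mean is finite, the right side tends to zero. Thus, a.s.,

$$\int_{v_0}^\infty W(v)\,dv\sim U\quad\text{for every }v_0>0. \tag{14}$$

Fix such a sample path, and suppose that $-\log B_n$ is bounded above along a subsequence. Apply Lemma 4 with $y=1$ and $L=\sqrt v$. There is a constant $C_1$ such that, for all large $n$ in the subsequence and all $v\ge\max(64,L_0^2)$,

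$$W(v)\le C_1\big(\sqrt v+e^{-\sqrt v}U\big).$$

By its definition, $W(v)$ is either zero or at least $v$. So if also $v\ge4C_1^2$, then $W(v)\le2C_1e^{-\sqrt v}U$. For a sufficiently large fixed $v_0$, this gives $\int_{v_0}^\infty W\le U/2$ along the subsequence, contradicting (14). Hence $-\log B_n\to\infty$. □

**Proof of Theorem 2.** The first assertion is Lemma 5. For the second, note that under $H_1$ the event $Y_1=\cdots=Y_n$ has probability $\prod_{i<n}i/(i+\alpha)\ge n^{-\alpha}/C$. Given this event, the common value is $N(0,1)$. Hence $B_n\le Cn^\alpha$, and the upper limit is at most zero.

Now take $c=0$ and apply Lemma 3 to $D_i=X_i^2$. Almost surely $s^2\to\infty$, and there is a subsequence on which $x_n^2\sim S=2\nu s^2$. We work along it. By (7), $I_0\ge e^{-o(n)}$.

Fix $\epsilon\in(0,1)$. On the event $|Y_n|\le\epsilon|x_n|$,

$$R\le\Big\{\frac S{(1-\epsilon)^2x_n^2}\Big\}^\nu=(1-\epsilon)^{-n}e^{o(n)} .$$

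By Markov's inequality and the bound $\phi_\sigma\le1/\sigma$, the complementary event contributes to $m_1$ at most

$$e^{-\epsilon^2x_n^2/4}M_{n-1}\prod_{i<n}f(x_i),\qquad\text{where}\quad M_n=E_1\Big[\frac1\sigma\int e^{y^2/4}dP\ \prod_{i\le n}\frac{g(x_i)}{f(x_i)}\Big].$$

Under $P_f^\infty$, $M_n$ is a nonnegative supermartingale with $M_0<\infty$, so it is a.s. bounded. Also $\prod_{i<n}f(x_i)\le e^{Cn}$ a.s., since $\int f\log^+f<\infty$. Stirling's formula gives $\log(\kappa_nS^{-\nu})=-\nu\log s^2+O(n)$. The contribution of this event to $I_1$ is therefore at most

$$\exp\{-(1+o(1))\epsilon^2\nu s^2/2+\nu\log s^2+O(n)\}\to0 .$$

It follows that $\limsup n^{-1}\log B_n\ge\log(1-\epsilon)$. Let $\epsilon\to0$. □

For Theorems 3 and 4 we record some standard properties of heavy-tailed samples.

**Lemma 6** *Let $f$ have tail index $p>0$. For fixed $0<\beta<1/p$ and $r\ge p$, a.s.,*

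$$\#\{i\le n:|X_i|>2n^\beta\}\ge n^{1-p\beta-o(1)},\quad\max_{i\le n}|X_i|=n^{1/p+o(1)},\quad\sum_{i\le n}|X_i|^r=n^{r/p+o(1)} .$$

**Proof.** The count is binomial with mean $n^{1-p\beta+o(1)}$. Chernoff's bound and the Borel-Cantelli lemma give the first claim. Letting $\beta\uparrow1/p$ gives the lower bounds in the other two. For $0<q<p$, the $q$th absolute moment is finite, so $\sum|X_i|^r\le(\sum|X_i|^q)^{r/q}=O(n^{r/q})$ a.s. Letting $q\uparrow p$ gives the upper bounds. □

**Proof of Theorem 3.** If $p<1$, then $n\sum|X_i|/\sum X_i^2=n^{1-1/p+o(1)}\to0$ a.s., and Lemma 2 proves (i).

Let $1<p<2$ and take $c=\bar x$, which is a.s. bounded. By Lemma 6,

$$T_p\le n^{1+o(1)},\qquad S=n^{2/p+o(1)},\qquad s^2=n^{2/p-1+o(1)} .$$

*Upper bound.* We have $(S/T_p)^{2/(2-p)}\ge n^{2/p-o(1)}$, so (8) holds with $r=p$. Furthermore,

$$\sum u_i=0,\qquad\sum|u_i|^p\le n^{p-1+o(1)},\qquad T_p/s^2\le n^{2(p-1)/p+o(1)} .$$

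Since $I_1^2\le E_1R^2$, the bounds (9) and (10) give the two terms of (3), and $\log I_1\le n^{\gamma(p)+o(1)}$. For large $n$ we have $U\le n$, and so $I_0\ge E_0e^{-n(\mu-c)^2/2}\ge n^{-1/2}/C$. Hence $-\log B_n\le n^{\gamma(p)+o(1)}$.

*Lower bound.* Fix $0<\eta<\gamma(p)/2$, and consider the inequalities

$$\beta<1/p,\qquad(p-1)(2/p-\beta)>\eta .$$

They hold at $\beta=\eta$ because $\eta<2(p-1)/p^2<1/p$. They hold at $\beta=2/p-1-\eta$ because $p>1$ and $\eta<(p-1)/(2-p)$. So they hold for some $\beta>\max(\eta,\,2/p-1-\eta)$.

For this $\beta$, the choices $y=n^\eta$, $L=\log n$ and $v=n^\beta/s^2$ meet the conditions of Lemma 4 for large $n$. By Lemma 6,

$$W(v)\ge v\,\#\{i:|z_i|\ge n^\beta\}\ge n^{(p-1)(2/p-\beta)-o(1)} ,$$

so $W(v)/y\to\infty$. The subtracted term in Lemma 4 is $O(y^2)$, because $e^{-L}U=s^{-2}\to0$. Thus $-\log B_n\ge n^{2\eta}$ for all large $n$. Let $\eta\uparrow\gamma(p)/2$. □

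**Proof of Theorem 4.** Take $c=0$ and $r=3/2$ throughout.

(i) Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process, and let $\varepsilon_i$ be independent fair signs. The Bayes factor is symmetric in the data. Its law is therefore unchanged if we use the sample ordered by absolute value, represented as

$$x_{ni}=\lambda\varepsilon_i\cot\Big(\frac{\pi\Gamma_i}{2\Gamma_{n+1}}\Big),\qquad i\le n .$$

Put $\xi_i=2\lambda\varepsilon_i/(\pi\Gamma_i)$. With probability one, $x_{ni}/n\to\xi_i$ for each $i$, and $|x_{ni}|/n\le(\Gamma_{n+1}/n)|\xi_i|$. Hence $(x_{ni}/n)_{i\le n}$, padded with zeros, converges to $\xi$ in $\ell^{3/2}$ and in $\ell^2$. Given the $\Gamma_i$, it follows that $\sum_ix_{ni}/n\to\sum_i\xi_i$ in mean square. So every subsequence has a further subsequence on which this last convergence also holds with probability one.

Fix a realization with these properties, and work along that subsequence. We have

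$$U\to U_\infty=\Big(\sum\xi_i^2\Big)^{-1},\qquad u\to U_\infty\xi\ \text{ in }\ell^{3/2},\qquad\sum u_i\to U_\infty\sum\xi_i .$$

Under $E_j$, the variables $Y_i-\int y\,dP$ are orthogonal with variance at most one, and $n^{-1}\sum Y_i^2\to\int y^2dP$. Hence, in prior probability,

$$\Delta\to\Delta_\infty=U_\infty\Big(\sum_{i\ge1}\xi_iY_i-\frac12\int y^2dP\Big),\qquad R\to e^{\Delta_\infty},$$

where the series also converges in prior probability. Since $S\asymp n^2$ and $T_r\asymp n^{3/2}$, condition (8) holds, and (9) shows that $E_jR^2$ is bounded. Therefore $I_j\to E_je^{\Delta_\infty}\in(0,\infty)$, and

$$B_n\to B_\infty=\frac{E_0e^{\Delta_\infty}}{E_1e^{\Delta_\infty}}. \tag{15}$$

The limit does not depend on the subsequence, so (i) follows.

(ii) Return to the original sequence. By Lemma 6, (8) holds a.s. For $2^{k-1}<n\le2^k$, put $\zeta_i=2^{-k}X_i1\{|X_i|\le2^k\}$. These variables are centered and bounded by one, and the mean of $|\zeta_i|^{3/2}$ is at most $C2^{-k}$. Thus $\exp(\pm\sum_{i\le2^k}\zeta_i)$ and $\exp(\sum_{i\le2^k}|\zeta_i|^{3/2})$ have means bounded in $k$. Doob's maximal inequality and the Borel-Cantelli lemma give

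$$\Big|\sum_{i\le n}\zeta_i\Big|+\sum_{i\le n}|\zeta_i|^{3/2}=O(\log k)\quad a.s.$$

The event $\max_{i\le2^{k-1}}|X_i|\le2^k/\log^2k$ has probability at most $\exp(-C^{-1}\log^2k)$, which is summable. So, a.s., $S\ge4^k/\log^4k$ eventually, and

$$U\le2^k/s^2=O(\log^4k).$$

If $|X_i|\le2^k$, then $u_i=(2^k/s^2)\zeta_i$. The sum of $|u_i|$ over the remaining indices is at most $2^{-k}T_2/s^2\le2^{1-k}\nu=O(1)$. Consequently $U$, $|\sum u_i|$ and $\sum|u_i|^{3/2}$ are eventually bounded by a fixed power of $\log\log n$. By (7) and (9), the same is true of $|\log I_0|$ and $|\log I_1|$. This proves (ii).

(iii) Let $\kappa_n'$ be the constant in (5) with $a_0$ in place of $a$. Then $\kappa_n'/\kappa_n\asymp n^{-(a-a_0)}$. Since $\sum(x_i-\mu)^2\ge\sum(x_i-\bar x)^2$ for all $\mu$, formula (5) gives

$$B_n'\ge\frac{\kappa_n'}{\kappa_n}\Big\{\sum(x_i-\bar x)^2\Big\}^{a-a_0}B_n .$$

By Lemma 6, $\sum(x_i-\bar x)^2\ge\frac12\max_i(x_i-x_1)^2=n^{2+o(1)}$ a.s. Now apply (ii). □

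**Proof of Theorem 5.** By Lemma 5, we may assume $\int x^2f=\infty$. Take $c=0$ and let $d^2=T_2/n$, which tends to infinity a.s. For each $\epsilon>0$, the proportion of observations with $|x_i|>\epsilon d$ then tends to zero. The Cauchy-Schwarz inequality gives $\bar x=o(d)$.

Under (4), $m_1$ is a sum over partitions of $\{1,\ldots,n\}$ (Lo (1984)). A partition into $k$ blocks $A_j$, of sizes $n_j$, contributes

$$\frac{\alpha^k\Gamma(\alpha)\prod_j(n_j-1)!}{\Gamma(\alpha+n)}\cdot\kappa_n\prod_j(1+\tau^2n_j)^{-1/2}\cdot G^{-\nu}, \tag{16}$$

where

$$G=2b+T_2-\sum_j\frac{\tau^2}{1+\tau^2n_j}\Big(\sum_{i\in A_j}x_i\Big)^2 .$$

The null marginal is (16) for a single block, with the first factor omitted. In that case $G\ge T_2-n\bar x^2=(1-o(1))T_2$. So $m_0\le\kappa_nT_2^{-\nu}e^{o(n)}$.

To bound $m_1$ from below, keep only the partition formed by the nonempty sets among

$$A_0=\{i:|x_i|\le d/2\},\qquad A_{\pm j}=\{i:2^{j-2}d<\pm x_i\le2^{j-1}d\},\quad j\ge1 .$$

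It has $O(\log n)$ blocks, since $|x_i|\le d\sqrt n$. For $j\ne0$ we have $(\sum_{A_j}x_i)^2\ge\frac12n_j\sum_{A_j}x_i^2$, and these blocks account for at least three quarters of $T_2$. Hence

$$G\le2b+(1-\delta)T_2,\qquad\delta=\frac{3\tau^2}{8(1+\tau^2)} .$$

By Stirling's formula, the factors of (16) other than $\kappa_nG^{-\nu}$ have product

$$\exp\Big\{\sum_jn_j\log(n_j/n)+O(\log^2n)\Big\}.$$

We have $n_0/n\to1$. For $j\ne0$, we have $n_j/n\to0$ and $n_j/n\le4^{2-|j|}$. By dominated convergence, the exponent is $o(n)$. It follows that $\limsup n^{-1}\log B_n\le\frac12\log(1-\delta)<0$ a.s. □

## 5 Discussion

For the priors (2), consistency under the alternative extends to the normal null exactly as far as a finite first moment. Among bounded densities, the exponential rate extends exactly as far as a finite second moment. Remark 1 and Theorem 5 locate the cause of these limits in the light-tailed location prior, which stays fixed while the bandwidth grows.

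We have not studied the Bayes factor when the null is true. Also, Theorem 1 characterizes almost sure consistency only. Consistency in probability fails for the centered Cauchy densities and for every tail index in $(0,1)$, but we do not have a necessary and sufficient condition for it. The thresholds for heavier-tailed base measures, such as the Laplace, remain to be found.
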